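# The Parisi formula below the scale of fluctuations and finite size scaling at the ferromagnetic–spin glass transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, at every positive temperature and in every uniform field, the Parisi formula gives the mean free energy of a mixed even $p$-spin Ising model with an error $o(\sqrt N)$. In a nonzero field the error is $O(N^{3/7})$. Nothing is assumed about the Parisi measure. We then add any Lipschitz function of the magnetization and find the limit law of the finite size correction. Divided by $\sqrt N$, it converges to the supremum of a Gaussian process over the coexisting magnetizations. The same law holds for the pure odd $p$-spin model with a $p$-spin ferromagnetic term. For every pure model with $p\ge3$, the $j$-th moment of the correction at the onset of ferromagnetism grows as $N^{j/2}$, so there is no multiscaling.

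The limiting free energy of mean field spin glasses is known [2–4], but its finite size corrections are poorly understood. They matter most at a first order transition. There two phases have the same free energy per spin, and the corrections decide which of them a sample occupies.

Saakian [1] studied these corrections in the Random Energy Model (REM) [5] with one ferromagnetic level, on the border between the ferromagnetic and spin glass phases. This border is the threshold of error-free decoding [6]. He found a mean correction of order $\sqrt N$ and a magnetization given by an error function. He also reported a variance of order $N^{3/2}$ and proposed this multiscaling as a mark of the transition. That variance is excluded by the Gaussian Poincaré inequality, which gives $O(N)$. We show that the $\sqrt N$ correction of the mean does mark the transition, also for interactions of finite order, where the energy levels are correlated.

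The difficulty is the following. The free energy of a magnetized phase fluctuates on the scale $\sqrt N$. The central limit theorems of Chen, Dey and Panchenko [7] and of Dey and Kang [8] concern one phase, up to spin reversal, and are centered at its finite size mean. To compare two phases, one must know each mean up to $o(\sqrt N)$. Aronow and Lopatto [9] obtained an error $O(N^{1/3})$ for the zero field Sherrington–Kirkpatrick (SK) model at low temperature, using the structure of its Parisi measure. An error $O(N^{3/4})$ for multi-species models is given in [10].

Theorem A below passes the $\sqrt N$ barrier for all even mixtures in any field, and for all mixtures in zero field. Theorem B gives the limit law with a ferromagnetic term, for even mixtures and for pure odd models. Theorem C applies it at the transition point of the pure model, for every $p\ge3$. The temperature is positive throughout. For the limiting phase diagrams see [11–13].

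We take from [9] the interpolation with an optimized order parameter, its contact conditions, and the Brascamp–Lieb estimate on quantile intervals. We work at fixed magnetization, as is also done in [14], so that permutations can replace the gauge symmetry used in [9]. Three further steps give Theorem A:

- a multiscale form of the covariance bound of stochastic localization [15];
- a truncation that handles the absence of pair interactions;
- a linear extrapolation in the number of replicas, which cancels the Gaussian fluctuation.

Let $\sigma\in\{\pm1\}^N$, $x(\sigma)=N^{-1}\sum_i\sigma_i$ and $R(\sigma,\sigma')=\sigma\cdot\sigma'/N$. The random energy $H$, which includes the temperature, is a centered Gaussian process with
$$\mathbb E H(\sigma)H(\sigma')=N\xi(R(\sigma,\sigma')),\qquad \xi(r)=\sum_{j\ge p}\beta_j^2r^j. \tag{1}$$
Here $p\ge2$, $\beta_p\ne0$ and $\sum_j2^j\beta_j^2<\infty$. For a function $J$ on $[-1,1]$ put
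$$Z_N(J)=\sum_\sigma e^{H(\sigma)+NJ(x(\sigma))},\qquad F_N(x)=\ln\sum_{x(\sigma)=x}e^{H(\sigma)}. \tag{2}$$
We call $\{\sigma:x(\sigma)=x\}$ a sector. If $x$ is not a possible magnetization, $F_N(x)$ refers to a nearest sector. We write $L=\ln N$ and take $N$ large. Constants $C,c>0$ depend only on $\xi$ and the other fixed parameters. The standard normal distribution function is $\mathcal N$.

Let $T=\xi'(1)$, let $q:[0,T]\to[0,1]$ be the concave inverse of $\xi'$, and put
$$\Theta(y)=\int_0^yq=yq(y)-\xi(q(y)).$$
For a distribution function $\alpha$ on $[0,T]$, let $\phi=\phi_\alpha(y,h)$ solve the Parisi equation
$$\partial_y\phi+\tfrac12(\phi''+\alpha\phi'^2)=0,\qquad \phi(T,h)=\ln2\cosh h, \tag{3}$$
where primes are derivatives in $h$. Define
$$\mathcal P(\alpha,h)=\phi_\alpha(0,h)-\tfrac12\int_0^T\alpha q\,dy,\qquad P(h)=\min_\alpha\mathcal P(\alpha,h),$$
$$S_m(x)=\inf_{\alpha\ge m,\ h\in\mathbb R}[\mathcal P(\alpha,h)-hx],\qquad S=S_0. \tag{4}$$
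Thus $P(h)$ is the Parisi formula. To a pair $(\alpha,h)$ we attach the diffusion $dX=\alpha\phi'(y,X)dy+dW$, $X_0=h$, and the function $\Gamma(y)=\mathbb E\phi'(y,X_y)^2$.

We use the following known facts [16]:

- $\phi$ is even in $h$, $|h|\le\phi\le|h|+C$, $|\phi'|\le1$ and $0<\phi''\le1$.
- In the uniform norm, $\phi$ is Lipschitz and $\phi'$ is continuous in $\alpha$, for the distance $\int|\alpha-\tilde\alpha|$.
- $\phi'(y,X_y)$ is a martingale, $\Gamma'=\mathbb E\phi''(y,X_y)^2$, and $\phi''(0,h)=1-\int\Gamma\,d\alpha$.
- $\mathcal P$ is strictly convex in the pair $(\alpha,h)$.

Hence for $|x|<1$ the infimum defining $S(x)$ has a unique minimizer $(\alpha_x,h_x)$. It is continuous in $x$, and $\phi_{\alpha_x}'(0,h_x)=x$. Each $S_m$ is even, concave and continuous on $[-1,1]$, and is locally Lipschitz inside, uniformly in $m$. Every real $h$ equals some $h_x$, so $S$ has infinite slope at $\pm1$. Also $S(\pm1)=0$, because $\phi_\alpha(0,h)-h$ decreases to $\frac12\int\alpha$ as $h\to\infty$.

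Let $\delta=\sup|\tilde\alpha-\alpha|$. The difference $w=\phi_{\tilde\alpha}-\phi_\alpha$ solves
$$\partial_yw+\tfrac12w''+\alpha\phi_\alpha'w'+\tfrac12\alpha w'^2+\tfrac12(\tilde\alpha-\alpha)\phi_{\tilde\alpha}'^2=0.$$
Differentiating in $h$ and using the maximum principle gives $|w'|\le C\delta$. The Feynman–Kac formula then gives
$$\mathcal P(\tilde\alpha,h)-\mathcal P(\alpha,h)=\tfrac12\int(\tilde\alpha-\alpha)(\Gamma-q)\,dy+O(\delta^2). \tag{5}$$
These computations are made for step functions and extend by continuity.

Let $\Gamma_x$ correspond to $(\alpha_x,h_x)$. By (5), the maximum
$$\nu(x)=\max_y\int_0^y(\Gamma_x-q) \tag{6}$$
is attained at every point of the support of $d\alpha_x$. So $\Gamma_x=q$ on this support, and the linear term of (5) at $(\alpha_x,h_x)$ vanishes whenever $d\tilde\alpha$ is carried by it. Let $y_x$ be the smallest point of the support, and put
$$\psi_x(z)=\phi_{\alpha_x}(y_x,h_x+\sqrt{y_x}\,z),\qquad b_x(z)=\phi'_{\alpha_x}(y_x,h_x+\sqrt{y_x}\,z).$$
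Since $\Gamma_x\ge\Gamma_x(0)=x^2$, we have $q(y_x)\ge x^2$, and $\nu(x)>0$ for $x\ne0$.

**Lemma 1.**

*(a) $y_x$ is the first zero of $\Gamma_x-q$, and is continuous in $x\in(-1,1)$.*

*(b) $S_0(x)+S_{2m}(x)-2S_m(x)\le Cm^2$ for $m\le1/2$.*

*(c) $S_m(0)\le S(0)+Cm^2$. If $p\ge3$, then $S_m(0)=S(0)$ for all small $m$.*

*Proof.* (a) If $y_x>0$, then $\Gamma_x(y)=\sum_ja_j^2(y/y_x)^j$ on $[0,y_x]$, where $a_j$ are the Hermite coefficients of $b_x$. As $b_x$ is bounded and not constant, it is not affine. So $\Gamma_x-q$ is strictly convex on this interval. An earlier zero would make it negative between the two zeros, and $y_x$ would not be a maximizer in (6).

If $x_n\to x$, weak convergence of the measures gives $\limsup y_{x_n}\le y_x$. Every limit point of $y_{x_n}$ is a zero of $\Gamma_x-q$, so it equals $y_x$.

(b) For $\alpha\ge m$, apply (5) to $\alpha\pm m(1-\alpha)/(1-m)$ and add. Both are distribution functions, and the larger is at least $2m$.

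(c) By (a), $y_0=0$. Apply (5) to $m+(1-m)\alpha_0$. If $p\ge3$, then $\Gamma_0(y)\le y<q(y)$ for small $y>0$. So $0$ is isolated in the support of $d\alpha_0$ and is an atom. ∎

We first treat a positive number $m$ of replicas. The limit for fixed $m$ goes back to Talagrand [17]. For the zero field SK model, the analogue of the next estimate is Theorem 1.1 of [9].

**Proposition 2.** *Let $\kappa=N^{(p-2)/(2p-2)}$. For every $\xi$, every sector $x$ and $1/N\le m\le1/2$,*
$$\Big|\frac1m\ln\mathbb Ee^{mF_N(x)}-NS_m(x)\Big|\le C\Big[\Big(\frac Nm\Big)^{1/3}+\frac{\kappa L^4}m\Big]. \tag{7}$$
*For $|x|\ge x_0>0$ the same holds with $\kappa=1$ and $C$ depending on $x_0$.*

*Proof.* Take $K=N$ if $p=2$ or if we are proving the last assertion. Otherwise take $K=\kappa$. Put
$$\pi(y)=\min\{q(y),Ky\},\qquad \Pi(y)=\int_0^y\pi,\qquad k(y)=\pi(y)/y.$$
Since $\pi$ is concave, $k$ is nonincreasing, $k\ge1/T$, and $|\pi(y')-\pi(y)|\le k(y)|y'-y|$. For $p=2$ we have $\pi=q$. For $p\ge3$, the bound $q(y)\le Cy^{1/(p-1)}$ shows that $yq(y)\le CK^{-p/(p-2)}\le C\kappa/N$ wherever $\pi(y)<q(y)$. Therefore, for all $y$,
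$$|\Pi(y)-\Theta(y)|+|\xi(\pi(y))-y\pi(y)+\Pi(y)|\le C\kappa/N. \tag{8}$$

Let $d=N^{-2}$, and fix a finite grid of mesh at most $d^2$ in $[d,T-d]$ containing the endpoints. Let $\mu$ be a measure of mass $1-m$ on the grid, and $\alpha(y)=m+\mu[0,y]$. For $t\in[0,1]$ and $v\in\mathbb R^N$ define $\Phi(y,v)$ by
$$\partial_y\Phi+\tfrac t2\big(\operatorname{tr}\nabla^2\Phi+\alpha|\nabla\Phi|^2\big)=0,\qquad \Phi(T,v)=\ln\sum_{x(\sigma)=x}e^{\sqrt{1-t}H(\sigma)+v\cdot\sigma}.$$
The solution is a finite composition of operations $u^{-1}\ln\mathbb Ee^{u(\cdot)}$ over Gaussian shifts. So it is smooth and jointly convex in $(H,v)$. Set
$$\Lambda(t,\mu)=\frac1{Nm}\ln\mathbb Ee^{m\Phi(0,0)}+\frac t2\Big[\xi(1)-T+\int\Pi\,d\mu\Big],\qquad \Lambda(t)=\min_\mu\Lambda(t,\mu).$$
Then $N\Lambda(0)=m^{-1}\ln\mathbb Ee^{mF_N(x)}$.

For the rest of this proof, expectations refer to the following law. Sample $H$ with density proportional to $e^{m\Phi(0,0)}$. Run $dX=t\alpha\nabla\Phi\,dy+\sqrt t\,dW$ from $X_0=0$. Then sample $\sigma$ with the Gibbs weights in $\Phi(T,X_T)$. Relative to the original disorder, a driftless $X$ and counting measure, Girsanov's formula gives a joint density proportional to
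$$\exp\Big(\sqrt{1-t}H(\sigma)+\sigma\cdot X_T-\int\Phi(y,X_y)\,d\mu(y)\Big). \tag{9}$$

Let $\mathcal F_y$ be generated by $H$ and the path up to time $y$. Put
$$M_y=\nabla\Phi(y,X_y)=\mathbb E[\sigma|\mathcal F_y],\qquad A_y=\nabla^2\Phi(y,X_y),\qquad \Sigma_y=\operatorname{Cov}(\sigma|\mathcal F_y),$$
and let $Y_y=|M_y|^2/N$ and $\gamma(y)=\mathbb EY_y$. Itô's formula gives
$$dM=\sqrt t\,A\,dW,\qquad dA=-t\alpha A^2dy+\text{martingale},\qquad A_T=\Sigma_T. \tag{10}$$
Thus $\gamma$ is nondecreasing. Also $A_y=\mathbb E[\Sigma_T+t\int_y^T\alpha A^2\,|\mathcal F_y]$, and $\Sigma_y$ is the same expression without $\alpha$. Hence $\alpha(y)\Sigma_y\preceq A_y\preceq\Sigma_y$ and $\operatorname{tr}A_y\le N$.

Let $R_y$ be the overlap of two conditionally independent copies of $\sigma$ given $\mathcal F_y$. Gaussian integration by parts in (9) gives
$$\mathbb EH(\sigma)=N\sqrt{1-t}\Big[\xi(1)-\int\mathbb E\xi(R_y)d\mu\Big],\qquad \mathbb E\,\sigma\cdot X_T=Nt\Big[T-\int y\gamma\,d\mu\Big].$$
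The $t$-derivative of the first term of $N\Lambda(t,\mu)$ is $\mathbb E[\sigma\cdot X_T/(2t)-H(\sigma)/(2\sqrt{1-t})]$. Therefore
$$\partial_t\Lambda(t,\mu)=\tfrac12\int\big[\mathbb E\xi(R_y)-y\gamma(y)+\Pi(y)\big]d\mu(y). \tag{11}$$
This is bounded. So $\Lambda(t)$ is Lipschitz, and for almost every $t$ its derivative is (11) at a minimizer.

Fix $t\in(0,1)$ and a minimizer $\mu$. Linearizing the equation for $\Phi$ shows that moving mass from $y$ to $y'$ changes $\Lambda$ at the rate $-\frac t2\int_y^{y'}(\gamma-\pi)$. So for every atom $y$ of $\mu$,
$$\int_y^{y'}(\gamma-\pi)\le d^2\qquad\text{for all }y'\in[d,T-d]. \tag{12}$$

*Step 1. For every atom $y$ and every $y'\in[0,T]$, with $k=k(y)$,*
$$|\gamma(y')-\pi(y)|\le Ck(|y'-y|+d). \tag{13}$$

Put $\Delta(z)=\gamma(z)-\pi(y)$ and take $\rho\ge d$. If $y+2\rho\le T-d$, then (12) and monotonicity give
$$\rho[\Delta(y)+\Delta(y+\rho)]\le d^2+2k\rho^2.$$
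Otherwise $\Delta\le1-\pi(y)\le3k\rho$ everywhere. In both cases $\Delta(y)+\Delta(y+\rho)\le Ck\rho$.

Similarly $\Delta(y)+\Delta(y-\rho)\ge-Ck\rho$. Here we use (12) if $y-2\rho\ge d$, and $\Delta\ge-ky\ge-3k\rho$ otherwise. Taking $\rho=d$ gives $|\Delta(y)|\le Ckd$, and (13) follows.

In particular $\gamma(y)\le C\pi(y)$ at the atoms. Moreover $k\le C\kappa$ there. This is clear if $K=\kappa$ or $p=2$. In the remaining case $\gamma\ge x^2\ge x_0^2$, so the atoms stay away from zero.

*Step 2. At every atom,*
$$\mathbb E\operatorname{tr}A_y^2\le\frac{CNk}t,\qquad \mathbb E\,M_y\cdot A_yM_y\le\frac{CNkL^2}{tm}. \tag{14}$$

By (10) and (13), $t\int_y^{y+d}\mathbb E\operatorname{tr}A^2\le CNkd$. So the first bound holds at some $y'\in[y,y+d]$. By (10), $A_y$ differs from $\mathbb E[A_{y'}|\mathcal F_y]$ by at most $N^2d=1$ in Hilbert–Schmidt norm. This proves the first bound at $y$.

Let $s<y$, and let $b$ be an $\mathcal F_s$-measurable unit vector. By (10) and Jensen's inequality, $a(z)=\mathbb E[b\cdot A_zb|\mathcal F_s]$ satisfies $a'\le-tma^2$ for $z>s$. Hence, for every $\mathcal F_s$-measurable vector $b$,
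$$\mathbb E\,b\cdot A_yb\le\frac{\mathbb E|b|^2}{tm(y-s)}. \tag{15}$$

Put $s_i=(1-2^{-i})y$ for $0\le i\le n$, where $n\le CL$ is the largest integer with $2^{-n}y\ge d$. Write
$$M_y=M_0+\sum_{i=1}^n(M_{s_i}-M_{s_{i-1}})+(M_y-M_{s_n}).$$
Count $M_0$ as the term of index $0$. By (13), the term of index $i$ has mean square at most $CNk2^{-i}y$. By (15), it satisfies $\mathbb E\,b\cdot A_yb\le CNk/(tm)$. The last term has mean square at most $CNkd$, and satisfies the same bound because $\|A_y\|\le N$. The triangle inequality for $(\mathbb E\,b\cdot A_yb)^{1/2}$ proves (14).

Now $\mathbb E[R_y|\mathcal F_y]=Y_y$ and
$$N^2\,\mathbb E(R_y-Y_y)^2=\mathbb E\big[\operatorname{tr}\Sigma_y^2+2M_y\cdot\Sigma_yM_y\big].$$
Use $\Sigma_y\preceq A_y/\alpha(y)$ and $\int d\mu/\alpha\le\ln(1/m)\le L$. We get
$$\int\big|\mathbb E\xi(R_y)-\mathbb E\xi(Y_y)\big|\,d\mu\le\frac{C\kappa L^3}{Ntm}. \tag{16}$$

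*Step 3. We have*
$$0\le\int\big[\mathbb E\xi(Y_y)-\xi(\gamma(y))\big]d\mu\le\frac C{(Nt)^{2/3}m^{1/3}}+\frac{C\kappa L}{Ntm}. \tag{17}$$

The first inequality is Jensen's. For $u\in(m,1)$ let $y(u)=\inf\{y:\alpha(y)\ge u\}$. This map sends Lebesgue measure to $\mu$. A subscript $u$ will mean evaluation at $y(u)$. Following [9], put
$$V_y=(2\sigma\cdot M_y-|M_y|^2)/N.$$

Condition on $\sigma$. By (9), the finitely many standard Gaussian coordinates that generate $H$ and the grid values of $X$ then have a density $e^{-\mathcal U}$ with
$$\nabla^2\mathcal U[\zeta,\zeta]=|\zeta|^2+\int_m^1\mathcal H_u[\zeta_u,\zeta_u]\,du.$$
Here $\mathcal H_y\succeq0$ is the Hessian of $\Phi(y,\cdot)$ in $(H,v)$, and $\zeta_y$ is the variation of $(H,X_y)$ induced by $\zeta$. We have $\partial_\zeta V_y=2N^{-1}\mathcal H_y[(0,\sigma-M_y),\zeta_y]$. So for any interval $I$ the Cauchy–Schwarz inequality gives
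$$\Big(\partial_\zeta\int_IV_u\,du\Big)^2\le\frac4{N^2}\,\nabla^2\mathcal U[\zeta,\zeta]\int_I(\sigma-M_u)\cdot A_u(\sigma-M_u)\,du.$$

Apply the Brascamp–Lieb inequality $\operatorname{Var}f\le\mathbb E\,\nabla f\cdot(\nabla^2\mathcal U)^{-1}\nabla f$ [18]. Permutations of the spins preserve the joint law and act transitively on the sector. So the conditional mean of $\int_IV_u\,du$ does not depend on $\sigma$. Averaging over $\sigma$ and using (14),
$$\operatorname{Var}\int_IV_u\,du\le\frac4{N^2}\int_I\mathbb E\operatorname{tr}(A_u\Sigma_u)\,du\le\int_I\frac{Ck_u}{Ntu}\,du. \tag{18}$$

Divide $(m,1)$ into the intervals $I$ on which $u\in[u_I,2u_I)$ and $k_u\in[k_I,2k_I)$, where $u_I/m$ and $Tk_I$ run over $1,2,4,\dots$. Fix one of them and put $r=k_I/(Ntu_I)\ge c/N$. Let $w_u$ be the distance from $u$ to the boundary of $I$.

Given $\mathcal F_y$, the mean of $V_{y'}$ is at least $Y_y$ if $y'\ge y$. If $y'\le y$, it equals $Y_y-|M_y-M_{y'}|^2/N\le Y_y$. Average these inequalities over $[u,u+w]$ and $[u-w,u]$, with $w<w_u$, and apply (18):
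$$\mathbb E(Y_u-\gamma_{u+w})_+^2+\mathbb E(\gamma_{u-w}-Y_u)_+^2\le Cr/w.$$
Let $\bar\gamma=\max_I\gamma_u$ and $B_u=\sup_{w<w_u}(\gamma_{u+w}-\gamma_{u-w})/w$. Optimizing in $w$ gives
$$\mathbb E(Y_u-\bar\gamma)_+^2\le C\min\{1,r/w_u\},\qquad \operatorname{Var}Y_u\le C\min\{1,r/w_u\}+C(rB_u)^{2/3}.$$
The Hardy–Littlewood inequality gives $|\{B_u>\lambda\}|\le C/\lambda$, so $\int_IB_u^{2/3}du\le Cu_I^{1/3}$. Also $\int_I\min\{1,r/w_u\}\,du\le CrL$.

At the atom $y$ where $\bar\gamma$ is attained, $\bar\gamma\le C\pi(y)$ and $y\ge c\pi(y)^{p-1}$. Hence $\xi''\le C\pi(y)^{p-2}\le C/k_I$ on $[0,\min\{1,2\bar\gamma\}]$. Separating the cases $Y_u\le2\bar\gamma$ and $Y_u>2\bar\gamma$ in Taylor's formula gives
$$\mathbb E\xi(Y_u)-\xi(\gamma_u)\le Ck_I^{-1}\operatorname{Var}Y_u+C\,\mathbb E(Y_u-\bar\gamma)_+^2.$$
So $I$ contributes at most $CrL+C(Nt)^{-2/3}(k_Iu_I)^{-1/3}$. Summing the geometric series, with $k_I\le C\kappa$, proves (17).

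*Step 4. Integration in $t$.* Insert (8), (13), (16) and (17) in (11) and integrate over $t\ge1/N$. For $t<1/N$ use that (11) is bounded. This bounds $N|\Lambda(1)-\Lambda(0)|$ by the right side of (7).

It remains to identify $\Lambda(1)$. For $|x|<1$, choose $h$ minimizing $\phi_\alpha(0,h)-hx$. Run $N$ independent copies $X^i$ of the diffusion attached to $(\alpha,h)$, and draw spins with means $\tanh X^i_T$. These spins are independent with mean $x$. The sector is then a mode of a binomial law, and has probability at least $1/(N+1)$.

Put $D_y=\Phi(y,X_y)-\sum_i\phi_\alpha(y,X_y^i)\le0$. The process $e^{\alpha(y)D_y}$ is a martingale between the jumps of $\alpha$, and does not increase at them. Its final value is the conditional probability of the sector. Hence $e^{mD_0}\ge1/(N+1)$, that is,
$$0\le N\inf_h[\phi_\alpha(0,h)-hx]-\Phi(0,0)\le m^{-1}\ln(N+1).$$
For $x=\pm1$ both terms of this difference equal $\frac N2\int\alpha$.

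Finally, $\int\alpha q\,dy=T-\xi(1)-\int\Theta\,d\mu$, and every $\alpha\ge m$ is within distance $Cd$ of a grid order parameter. With (8), this gives $N|\Lambda(1)-S_m(x)|\le C(\kappa+L/m)$. ∎

Replacing $\mathbb EF_N(x)$ directly by $m^{-1}\ln\mathbb Ee^{mF_N(x)}$ costs order $Nm$ in a magnetized sector. Together with (7), this cannot give an error below $\sqrt N$. Using two values of $m$ removes this cost.

**Theorem A.** *Let $J(x)=hx$. Put $\delta_N=N^{3/7}$ if $h\ne0$ or $p=2$, and $\delta_N=N^{1/3}+N^{(p-2)/(2p-2)}L^4$ otherwise. In both cases $\delta_N=o(\sqrt N)$. If $\xi$ is even, or if $h=0$, then*
$$|\mathbb E\ln Z_N(J)-NP(h)|\le C\delta_N. \tag{19}$$
*The lower bound $\mathbb E\ln Z_N(J)\ge NP(h)-C\delta_N$ holds for every $\xi$ and $h$.*

*Proof.* Fix $|x|<1$. The variable $F=F_N(x)$ is a convex Lipschitz function of a standard Gaussian vector. Therefore $\varphi(m)=m^{-1}\ln\mathbb Ee^{mF}$ is convex in $m\ge0$ [16, 19]. Indeed, by the Boué–Dupuis formula it is the supremum, over adapted $v$, of the convex functions
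$$m\mapsto\mathbb E\Big[F\Big(W_1+m\int_0^1v\Big)-\frac m2\int_0^1|v|^2\Big].$$
By (7) and Lemma 1(b),
$$\mathbb EF\ge2\varphi(m)-\varphi(2m)\ge NS(x)-C\big[Nm^2+(N/m)^{1/3}+\kappa L^4/m\big].$$
If $x\ne0$ or $p=2$, then $\kappa=1$, and we take $m=N^{-2/7}$. If $x=0$ and $p\ge3$, we take a small constant $m$. Lemma 1(c) then removes the term $Nm^2$.

Choose $x$ with $S(x)+hx=P(h)$, taking $x=0$ when $h=0$. For $h\ne0$, strict convexity gives $x\ne0$. Keeping only this sector in $Z_N(J)$ proves the lower bound.

For even $\xi$, Guerra's bound [2] is $\mathbb E\ln Z_N(J)\le NP(h)$. For $h=0$ and any $\xi$, use
$$\mathbb E\ln Z_N(0)\le m^{-1}\ln\sum_x\mathbb Ee^{mF_N(x)}$$
with the same $m$ as above. Then apply (7), $S_m(x)\le S_m(0)$ and Lemma 1(c). ∎

Put $G_N(x)=(F_N(x)-NS(x))/\sqrt N$. At $x=0$, convexity of $\varphi$ also gives $\frac m2\operatorname{Var}F\le\varphi(m)-\varphi(0)\le C\delta_N$, so $\operatorname{Var}F=o(N)$. We have thus shown, for every $\xi$,
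$$\liminf\mathbb EG_N(x)\ge0\quad(|x|<1),\qquad \mathbb E|G_N(0)|\to0,\qquad \mathbb E|\ln Z_N(0)-NS(0)|=o(\sqrt N). \tag{20}$$

We turn to the full law of the correction. For $x,x'\in(-1,1)\setminus\{0\}$ and small $\tau\ge0$, let $c_{xx'}(\tau)$ be the solution in $[-1,1]$ of
$$c=\mathbb E\,b_x(z)b_{x'}(z'),\qquad \mathbb Ezz'=\tau\xi'(c)/\sqrt{y_xy_{x'}}, \tag{21}$$
where $z,z'$ are jointly Gaussian and standard. The solution is unique because the right side is a contraction in $c$.

**Theorem B.** *Assume one of the following:*

*(i) $\xi$ is even and $J$ is Lipschitz;*

*(ii) $\xi(r)=\beta^2r^p$ with $p$ odd, and $J(x)=J_0x^p$ with $J_0\ge0$.*

*Let $f=\max(S+J)$, and let $\Omega\subset(-1,1)$ be the set of maximizers. For nonzero $x,x'\in\Omega$, the function $c_{xx'}$ extends analytically to $|\tau|<1$. There is a centered Gaussian process $G$ on $\Omega$ with $G_0=0$ and, at nonzero points,*
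$$\mathbb EG_xG_{x'}=\int_0^1\xi(c_{xx'}(\tau))\,d\tau,\qquad \mathbb EG_x^2=\nu(x). \tag{22}$$
*For every continuous $J_1$, in law and with all moments,*
$$\frac{\ln Z_N(J+J_1/\sqrt N)-Nf}{\sqrt N}\ \longrightarrow\ \sup_{x\in\Omega}\,[G_x+J_1(x)]. \tag{23}$$

If $\Omega$ is infinite, the supremum is the essential supremum of this family of random variables. For even $\xi$ and $J=hx$, the set $\Omega$ is one point. For $h\neq0$, (23) is then the central limit theorem of [7], now centered at $NP(h)$.

The proof uses four lemmas. The first locates the ferromagnetic phase of a pure model.

**Lemma 3.** *Let $\xi(r)=\beta^2r^p$ with $p\ge3$. Put $c_3=2.72$, and $c_p=4\ln2$ for $p\ge4$. Then $S(0)-S(x)\ge S(0)x^2/c_p$. For $J_0\ge0$, every positive maximizer of $S(x)+J_0x^p$ satisfies $x^{p-2}\ge1/c_p$.*

*Proof.* Consider the diffusions attached to $(\alpha_0,h)$ and $(\alpha_0,0)$. Their drift is odd, so their absolute values can be kept equal after they first meet. Hence $\Gamma\ge\Gamma_0$ for the first diffusion, and
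$$\phi_{\alpha_0}''(0,h)\le\chi:=\int(1-q)\,d\alpha_0.$$
Thus $P(h)\le S(0)+\chi h^2/2$, and $S(0)-S(x)\ge x^2/(2\chi)$.

Write $Q(\beta)=S(0)$ for the zero field free energy. It is convex in $\beta$. By [20] it is differentiable, with derivative $\mathcal E=\beta\int(1-q^p)d\alpha_0$. So $\chi\le\mathcal E/\beta\le1$.

The entropy $Q-\beta\mathcal E$ is nonnegative. It is at most $\ln2-\mathcal E^2/2$, as one sees by comparing the tangent at $\beta$ with the annealed bound $Q(b)\le\ln2+b^2/2$ at $b=\mathcal E$. Therefore $\mathcal E^2\le2\ln2$ and
$$2\chi S(0)\le2(Q-\beta\mathcal E)+2\mathcal E^2\le2\ln2+\mathcal E^2\le4\ln2.$$
For $p=3$, use the trial function $\alpha=1/b$ on $[0,T)$ at inverse temperature $b$. Since $\mathcal N(\sqrt3)<0.96$, it gives
$$\mathcal E\le\lim_{b\to\infty}Q(b)/b\le\ln\mathbb Ee^{\sqrt3|z|}-1=\tfrac12+\ln\big(2\mathcal N(\sqrt3)\big)<1.153.$$
So $2\chi S(0)<2.72$ in this case. This proves the first claim.

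At a positive maximizer, the number $a=J_0x^p+S(x)-S(0)$ satisfies $a\ge0$ and $a\ge J_0-S(0)$, by comparison with the points $0$ and $1$. Then $a\ge x^p(J_0-S(0))$, that is, $S(0)-S(x)\le S(0)x^p$. The second claim follows. ∎

In case (i) let $\mathcal M=(-1,1)$. In case (ii) let $\mathcal M=(a_p,1)$, where $a_3=(\sqrt3-1)/2<1/2.72$ and $a_p=1/2$ for $p\ge5$. By Lemma 3, $\Omega\subset\mathcal M\cup\{0\}$ and $\Omega\cap\mathcal M$ is compact.

Let $R$ be the overlap of two configurations with magnetizations in $\mathcal M$. Then
$$D(R,c):=\xi(R)-\xi(c)-\xi'(c)(R-c)\ge0 \tag{24}$$
for all $c\in[-1,1]$ in case (i), and for all $c\in[a_p^2,1]$ in case (ii). In case (i) this is convexity. In case (ii) we have $R\ge2a_p-1$, which is nonnegative for $p\ge5$. For $p=3$, $D=\beta^2(R-c)^2(R+2c)$ and $2a_3-1+2a_3^2=0$.

We use two standard tools [21]. First, let $(v_\ell)_{\ell\in\mathbb N^n}$ be a Ruelle cascade with parameters $0<u_1<\dots<u_n<1$. Let $\Xi_\ell$ be a Lipschitz function of independent Gaussian marks along the path to the leaf $\ell$. Then $\mathbb E\ln\sum_\ell v_\ell e^{\Xi_\ell}$ is found by applying $u_j^{-1}\ln\mathbb Ee^{u_j(\cdot)}$ to the marks of depth $j=n,\dots,1$, and averaging over the mark of the root.

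Second, for centered Gaussian processes $\eta,\eta'$ and weights $w_a$ independent of them, Gaussian interpolation gives
$$\mathbb E\ln\sum_aw_ae^{\eta_a}-\mathbb E\ln\sum_aw_ae^{\eta'_a}\le\tfrac14\sup_{a,b}\big[\mathbb E(\eta_a-\eta_b)^2-\mathbb E(\eta'_a-\eta'_b)^2\big]. \tag{25}$$

Let $z_1,\dots,z_N$ be independent standard Gaussians, and put
$$\zeta_N(x)=N^{-1/2}\sum_i[\psi_x(z_i)-\mathbb E\psi_x(z_i)].$$
Let $\mathbb B_N$ be $\sqrt N$ times the difference between their empirical distribution function and $\mathcal N$. For Lipschitz $\psi$, integration by parts and the Cauchy–Schwarz inequality give
$$N^{-1/2}\Big|\sum_i[\psi(z_i)-\mathbb E\psi(z_i)]\Big|\le\|\psi'\|_*W_N, \tag{26}$$
where $\|g\|_*^2=\int g^2e^{-|z|}dz$ and $W_N^2=\int\mathbb B_N^2e^{|z|}dz$. Here $\mathbb EW_N^2$ is a finite constant. By the central limit theorem in Hilbert space, $W_N$ converges in law to a variable $W$ with Gaussian tails.

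**Lemma 4.** *For every nonempty set $B$ of sectors in $\mathcal M$ and all real numbers $a_x$,*
$$\mathbb E\max_{x\in B}[G_N(x)+a_x]\le\mathbb E\max_{x\in B}[\zeta_N(x)+a_x]+CN^{-1/6}L.$$

*Proof.* Take $n=\lceil N^{1/3}\rceil$ and $u_j=(1-1/N)j/n$. Let $y_x^j=\inf\{y:\alpha_x(y)>j/n\}$ for $0\le j<n$, and $y_x^n=T$. Let $\hat\alpha_x$ equal $0$ below $y_x^0=y_x$, and $u_j$ on $[y_x^{j-1},y_x^j)$. The points $y_x^j$ with $j<n$ lie in the support of $d\alpha_x$. So (5) gives
$$\mathcal P(\hat\alpha_x,h_x)-h_xx=S(x)+O(N^{-2/3}),\qquad |\phi'_{\hat\alpha_x}-\phi'_{\alpha_x}|\le C/n. \tag{27}$$

Write $\ell\wedge\ell'$ for the depth at which two leaves separate. For each $x$ take a cascade field $U^x_\ell$ with covariance $\Theta(y_x^{\ell\wedge\ell'})-\Theta(y_x)$. Take also $X^x_\ell=\sqrt{y_x}(z_1,\dots,z_N)+\tilde X^x_\ell$, where the coordinates of $\tilde X^x$ are cascade fields with covariance $y_x^{\ell\wedge\ell'}-y_x$. All these cascade fields are independent.

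On pairs $(\sigma,\ell)$ with $x=x(\sigma)\in B$, compare
$$\eta=H(\sigma)+\sqrt N\,U^x_\ell\qquad\text{and}\qquad\eta'=\sigma\cdot X^x_\ell.$$
Within one sector, the bracket in (25) equals $-2ND(R,q(y_x^{\ell\wedge\ell'}))$. Between different sectors it equals
$$-2N\Big[\xi(R)+\tfrac12\Theta(y_x)+\tfrac12\Theta(y_{x'})-R\sqrt{y_xy_{x'}}\Big]\le-2ND\big(R,q(\sqrt{y_xy_{x'}})\big),$$
because $\Theta$ is convex and increasing. By (24) and $q(y_x)\ge x^2$, the bracket is never positive.

Use the weights $v_\ell\exp(\sqrt Na_x-NS(x)-\frac N2\int\hat\alpha_xq)$. We have $\mathbb E\ln\sum_\ell v_\ell e^{\sqrt NU^x_\ell}=\frac N2\int\hat\alpha_xq$. Conditioning on $H$ and keeping the best sector shows that the first term of (25) is at least $\sqrt N\,\mathbb E\max_B[G_N+a]$.

In the second term, bound the sum over a sector by $e^{-Nh_xx}\prod_i2\cosh(h_x+X^x_{\ell,i})$. The expression $u^{-1}\ln\sum_xe^{u\Xi_x}$ is nonincreasing in $u$, and the operation $u^{-1}\ln\mathbb Ee^{u(\cdot)}$ acts on it separately in each $\Xi_x$. As in [22], we can therefore run the recursion separately in each sector and take the maximum at the root, at a cost $\ln(N+1)/u_1$. In sector $x$, the product of hyperbolic cosines gives $\sum_i\phi_{\hat\alpha_x}(y_x,h_x+\sqrt{y_x}z_i)$. Now apply (26) and (27). ∎

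With a single sector, Lemma 4 and (20) give $\mathbb EG_N(x)\to0$ for $x\in\mathcal M$.

**Lemma 5.** *For every $\varepsilon>0$ there are finitely many points $x_i\in\Omega\cap\mathcal M$ and open sets $B_i$, with $x_i\in B_i\subset\mathcal M\cap(x_i-\varepsilon,x_i+\varepsilon)$, which cover $\Omega\cap\mathcal M$ and satisfy*
$$\limsup_N\ \mathbb E\max_i\max_{\text{sectors }x\in B_i}[G_N(x)-G_N(x_i)]\le2\varepsilon.$$

*Proof.* The functions $\psi_x'$ are monotone and bounded by $\sqrt T$. A uniformly bounded class of monotone functions can be covered by $e^{C/\delta}$ balls of radius $\delta$ for the norm $\|\cdot\|_*$ [23, Theorem 2.7.5]. So $\Omega\cap\mathcal M$ is covered by at most $e^{C/\delta}$ open balls $B_i\subset\mathcal M$ of radius $\delta$ for the distance $|x-x'|+\|\psi_x'-\psi_{x'}'\|_*$, with centers $x_i\in\Omega\cap\mathcal M$. By Lemma 1(a), these balls are open in the usual sense.

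Apply Lemma 4 in $B_i$, with $a=\varepsilon$ at the sector nearest to $x_i$ and $a=0$ elsewhere. Subtract $\mathbb EG_N(x_i)+\varepsilon=\varepsilon+o(1)$ and use (26):
$$\mathbb E\Big(\max_{B_i}G_N-G_N(x_i)-\varepsilon\Big)_+\le\mathbb E(2\delta W_N-\varepsilon)_++o(1).$$
The upper limit of the sum over $i$ is at most $e^{C/\delta}\,\mathbb E(2\delta W-\varepsilon)_+$. Since $W$ has Gaussian tails, this is below $\varepsilon$ for small $\delta<\varepsilon$. ∎

**Lemma 6.** *On $\mathcal M\setminus\{0\}$, the functions $c_{xx'}$ extend analytically to the unit disc. The finite-dimensional laws of $G_N$ on this set converge to those of the centered Gaussian process with covariance (22).*

*Proof.* As in [7], we deduce this from disorder chaos [24]. Let $H'$ be a copy of $H$ with correlation $\tau$. Let $\langle\cdot\rangle_\tau$ be the product of the Gibbs measure of $H$ in sector $x$ and that of $H'$ in sector $x'$.

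First take $\tau$ small, and put $c=c_{xx'}(\tau)$. It is close to $xx'$, so (24) applies. On triples $(\sigma,\sigma',\ell)$ with $R(\sigma,\sigma')=r$, compare
$$\eta=H(\sigma)+H'(\sigma')+\sqrt N(U_\ell+U'_\ell),\qquad \eta'=\sigma\cdot X_\ell+\sigma'\cdot X'_\ell.$$
The families $(U,X)$ and $(U',X')$ are built as in Lemma 4, for $x$ and $x'$. They are independent, except that their root variables $z_i,z_i'$ have the correlation in (21).

Each system alone contributes a nonpositive amount to the bracket in (25). The cross terms contribute
$$2\tau N[2D(r,c)-D(R_1,c)-D(R_2,c)]\le C\tau N(r-c)^2,$$
where $R_1,R_2$ are the two cross overlaps between the triples.

Remove the three constraints with the multipliers $h_x,h_{x'},\lambda$. The recursion then factorizes over sites. Let $\mathcal V(\lambda)$ be its value for one site, where the coupling is $\lambda\sigma_1\sigma_1'$. At $\lambda=0$ the two spins are independent given the root. Hence
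$$\mathcal V(0)=\phi_{\hat\alpha_x}(0,h_x)+\phi_{\hat\alpha_{x'}}(0,h_{x'}),\qquad \mathcal V'(0)=c+o(1),$$
by (21) and (27). Also $\mathcal V''\le1$, since it is a mean Gibbs variance of $\sigma_1\sigma_1'$. Taking $\lambda=r-c$ gives, uniformly in $r$,
$$\frac1N\mathbb E\ln\sum_{R(\sigma,\sigma')=r}e^{H(\sigma)+H'(\sigma')}\le S(x)+S(x')-\big(\tfrac12-C\tau\big)(r-c)^2+o(1).$$
By Gaussian concentration and (20), $R\to c_{xx'}(\tau)$ in probability under $\mathbb E\langle\cdot\rangle_\tau$ for all small $\tau$.

Now $\mathbb E\langle R^j\rangle_\tau$ is the mean scalar product of the two vectors $N^{-j/2}\langle\sigma^{\otimes j}\rangle$, each of norm at most one. By Hermite expansion (compare [25]), it is a power series in $\tau$ bounded by one in the unit disc. By Vitali's theorem it converges throughout the disc. The limit for $j=1$ continues $c_{xx'}$, and the limit for $j=2$ is its square. So $R\to c_{xx'}(\tau)$ for every $\tau\in[0,1)$.

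Let $g=\sum_j\lambda_j(G_N(x_j)-\mathbb EG_N(x_j))$. The Gaussian covariance identity gives
$$\mathbb E\,ge^{i\theta g}=i\theta\int_0^1\sum_{j,l}\lambda_j\lambda_l\,\mathbb E\big[e^{i\theta g}\langle\xi(R)\rangle_\tau^{x_j,x_l}\big]d\tau=i\theta\,\mathsf v\,\mathbb Ee^{i\theta g}+o(1),$$
locally uniformly in $\theta$. Here $\mathsf v$ is the variance prescribed by the first formula of (22). Solving this differential equation gives $\mathbb Ee^{i\theta g}\to e^{-\mathsf v\theta^2/2}$.

Finally let $x=x'$. The power series then has nonnegative coefficients, so $y(\tau)=\tau\xi'(c(\tau))$ increases from zero. By analyticity, $c=\Gamma_x(y)$ as long as $y<y_x$. The value $y_x$ is not reached for $\tau<1$, since this would give $y_x=\tau y_x$. The limit of $y(\tau)$ at $\tau=1$ is a zero of $\Gamma_x-q$, so it is $y_x$. Integration by parts gives
$$\int_0^1\xi(c)\,d\tau=\xi(q(y_x))-\int_0^{y_x}y\,d\Gamma_x=\nu(x).\qquad ∎$$

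*Proof of Theorem B.* Take the points and sets of Lemma 5. If $0\in\Omega$ in case (ii), add the point $0$ and the set $(-\varepsilon,\varepsilon)$.

By (7) with $m=N^{-1/4}$, and since $S_m\le S+Cm$, we have $\mathbb EF_N(x)\le NS(x)+o(N)$ uniformly over sectors. Outside the chosen sets, $S+J\le f-c$. By Gaussian concentration, those sectors carry an exponentially small part of the partition function, with probability tending to one.

For the added set, use that the disorder average of the zero field Gibbs measure is uniform. If $J_0\varepsilon\le1/4$, then
$$\mathbb E\big\langle e^{NJ_0x^p}\mathbf 1_{|x|<\varepsilon}\big\rangle\le2^{-N}\sum_\sigma e^{Nx(\sigma)^2/4}\le\sqrt2.$$
By (20), the logarithm of the sum over this set, without $J_1$, is $NS(0)+o(\sqrt N)$ in probability.

On the other sets, use $S+J\le f$ and Lemma 5 for an upper bound. Keep the sectors nearest to the $x_i$ for a lower bound. There are only $N+1$ sectors. So the left side of (23) differs from
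$$\max_i[G_N(x_i)+J_1(x_i)]$$
by an amount that tends to zero in probability, as $N\to\infty$ and then $\varepsilon\to0$. By Lemma 6 and (20), this maximum converges in law to $\max_i[G_{x_i}+J_1(x_i)]$.

Passing to the limit in Lemma 5 along finite subsets of $\Omega$ shows that the last maximum approaches the right side of (23) in mean as $\varepsilon\to0$. This proves convergence in law. Gaussian concentration gives uniformly subgaussian tails around the medians, so all moments converge. ∎

Let $\mathbf 1=(1,\dots,1)$. The process $H(\sigma)-H(\mathbf 1)\xi(x(\sigma))/\xi(1)$ is independent of $H(\mathbf 1)$. In the limit this gives, in law,
$$G_x=\frac{\xi(x)}{\sqrt{\xi(1)}}\,z+G_x^\perp, \tag{28}$$
with a standard Gaussian $z$ independent of $G^\perp$. For even $\xi$ we also have $G_{-x}=G_x$.

We now come to the transition point and its neighborhood. For $\xi(r)=\beta^2r^p$ with $p\ge3$, ferromagnetism sets in at
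$$J_c=\min_{0<x\le1}\frac{S(0)-S(x)}{x^p}.$$
By Lemma 3 and the infinite slope of $S$ at $1$, the set $\Omega_+$ of minimizers is a nonempty compact subset of $(0,1)$. The competing phase at $x=0$ is a spin glass at low temperature and a paramagnet at high temperature.

**Theorem C.** *Let $p\ge3$, $\beta>0$, $\xi(r)=\beta^2r^p$ and $s\in\mathbb R$. Let $Z_N$ be the partition function with ferromagnetic term $(J_c+s/\sqrt N)x^p$, and put $\mathcal G_s=\sup_{x\in\Omega_+}(G_x+sx^p)$.*

*(a) The variable $(\ln Z_N-NS(0))/\sqrt N$ converges in law to $\max\{0,\mathcal G_s\}$. For every integer $j\ge1$,*
$$\mathbb E(\ln Z_N-NS(0))^j\sim N^{j/2}\,\mathbb E(\mathcal G_s)_+^j,\qquad 0<\mathbb E(\mathcal G_s)_+^j<\infty. \tag{29}$$

*(b) For $0<\varepsilon<\min\Omega_+$, the Gibbs weight of $\{|x(\sigma)|>\varepsilon\}$ converges in law to a variable with values $0$ and $1$. The probability of $1$ is $\mathbb P(\mathcal G_s>0)$, which increases continuously and strictly from $0$ to $1$ with $s$.*

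*(c) If $\Omega_+=\{x_*\}$, then*
$$\mathbb E\langle|x(\sigma)|\rangle\to x_*\,\mathcal N\Big(\frac{sx_*^p}{\sqrt{\nu(x_*)}}\Big),\qquad\text{and at }s=0,\quad \mathbb E\ln Z_N-NS(0)\sim\sqrt{\frac{\nu(x_*)N}{2\pi}}. \tag{30}$$

*Proof.* Apply Theorem B with $J=J_cx^p$ and $J_1=sx^p$. Up to spin reversal, $\Omega=\{0\}\cup\Omega_+$. Since $\nu>0$ on $\Omega_+$, this gives (a).

The proof of Theorem B applies separately to the sums over $|x|\le\varepsilon$ and $|x|>\varepsilon$. Their logarithms, centered and scaled as in (a), converge to $0$ and $\mathcal G_s$. The sign of $\mathcal G_s$ is that of $s+\sup_{\Omega_+}G_x/x^p$. By (28), this supremum is $\beta z$ plus an independent finite variable, so it has an everywhere positive density. This proves (b). Part (c) follows from (a) and (b), because the magnetization concentrates near $\Omega$. ∎

If the couplings are indexed by sets of $p$ distinct spins, as in [1], the covariance and the ferromagnetic energy change by $O(1)$. Gaussian interpolation then changes the characteristic function of $\ln Z_N/\sqrt N$ by $O(N^{-1/2})$, so the limit law is the same. Formally setting $x_*=1$ and $\nu=\beta^2$ in (30) gives the mean correction and the error function found for the REM in [1].

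By (29), all moments of the correction have one scaling index. Multiscaling therefore does not single out the transition, but the mean does. Under the assumptions of Theorem B,
$$\mathbb E\ln Z_N(J)=Nf+\sqrt N\ \mathbb E\sup_{x\in\Omega}G_x+o(\sqrt N).$$
The coefficient vanishes if $\Omega$ is one point up to sign. If $x,x'\in\Omega$ and $|x|\ne|x'|$, it is at least $\frac12\mathbb E|G_x-G_{x'}|$, which is positive by (28). So for these models we obtain a criterion:

*The mean free energy has a correction of order $\sqrt N$ if and only if phases with different absolute magnetizations coexist.*

Some questions remain. We have not shown that $\Omega_+$ is always a single point; only part (c) of Theorem C assumes it. For mixtures with odd terms in a nonzero field, Theorem A gives only the lower bound. We do not expect the exponent $3/7$ to be optimal, and we have not treated zero temperature.
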